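\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{mainresult}{Main result}

\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\es}{es}

\title{Extremal equilibrium support for\\ competing first-passage random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players each select a vertex of a finite connected graph, launch
independent rate-one random walks, and score the vertices they reach first.
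Si constructed \(n\)-vertex graphs on which every exact optimal strategy uses
\(n/3\) vertices. We determine the largest support that can be forced for all
sufficiently large \(n\): it is \(n\) when \(n\) is odd and \(n-1\) when \(n\)
is even. Our extremal graphs are explicit, have a unique optimal strategy, and
have bounded degree except at one vertex. Linear support also occurs on trees.
For every \(\varepsilon>0\), large spiders with bounded leg length can force
support \((2/3-\varepsilon)n\), and the constant \(2/3\) is optimal for spiders
with bounded leg length. The proofs use regeneration at a vertex of high
degree and a spectral formula for the payoff matrix. The same formula shows
that on a walk-regular graph any two starts divide the vertices equally in
expectation.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

When territory goes to the first random walker to arrive, a predictable
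starting position can be exploited. Si~\cite{si} introduced the corresponding
location game and showed that the need for randomization depends on the graph.
A central vertex is optimal on every path. On a clique with two leaves attached
to each vertex, every optimal strategy uses the whole clique, which is one
third of the graph. We ask how much further this can go. In particular, can
\emph{every} vertex be indispensable, and can a tree require more than a
bounded number of starts?

Two difficulties arise. If every vertex is used, then all vertices must earn
exactly the same payoff against the optimal strategy. If no vertex can be
dropped, then the payoff matrix must also have corank one. Vertex-transitivity
gives the first property, but it destroys the second: we show that the payoff
matrix of a vertex-transitive graph is identically zero.

Our examples instead use three classes of starts: a hub, an inner layer
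adjacent to it, and an outer layer. On average, the hub beats the inner layer,
the inner layer beats the outer layer, and the outer layer beats the hub. This
cycle forces the use of all three classes. Races between nearby starts then
force the strategy to be uniform on each layer.

\subsection*{Related work and distinctions}

First-arrival coloring by two walkers was studied by Gomes J\'unior, Lucena,
da Silva, and Hilhorst~\cite{gomes} and by Miller~\cite{miller}, without a
strategic choice of starts. The closest work is Si~\cite{si}, from which we
take the game, the question of exact support, and the reduction of
product-chain equations by graph automorphisms. The fraction \(1/3\) in
\cite[Theorem~3.1]{si} is the largest earlier value known to us. It is attained
on graphs with order \(n^2\) edges. The trees treated there, paths and double
stars, have optimal strategies supported on at most two vertices.

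For abstract games, full support is well understood.
Kaplansky~\cite{kaplansky} observed that a symmetric zero-sum game of even
order cannot have a unique optimal strategy of full support; this is our upper
bound for even \(n\). Brandl~\cite{brandl} showed that, for a broad class of
random symmetric zero-sum games of odd order \(n\), full support has
probability \(2^{-(n-1)}\). Si identified the optimal strategies of the
first-passage game with the maximal lotteries~\cite{fishburn} of a random
ranking. Unrestricted rankings realize every majority relation
\cite{mcgarvey}, but that construction adds voters without adding candidates.
Here each new target is also a new start, which must itself be kept in the
support.

Approximate optimality behaves differently. The sampling theorem of Charikar,
Ramakrishnan, and Wang~\cite{crw}, applied to Si's ranking, gives a strategy on
\(O(\varepsilon^{-2})\) vertices that falls short of \(n/2\) by at most
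\(\varepsilon n\). All support statements below concern exact optimality.

Finally, Aldous~\cite{aldous} observed that if return probabilities do not
depend on the vertex, then the hitting time of \(b\) from \(a\) has the same
law as that of \(a\) from \(b\). Georgakopoulos~\cite{georgakopoulos} noted
that these graphs are the walk-regular graphs of Godsil and
McKay~\cite{godsil}. Our result for this class concerns a different quantity,
the race from \(a\) and \(b\) summed over all targets.

\subsection*{Main results}

Let \(\mathcal O(G)\) denote the set of optimal mixed strategies on a finite
connected simple graph \(G\), and define the \emph{forced support}
\[
\sigma(G)=\min_{\mu\in\mathcal O(G)}|\supp\mu|.
\]

\begin{mainresult}[The exact extremal support; Theorem~\ref{thm:full}]
For all sufficiently large \(n\),
\[
\max_{|V(G)|=n}\sigma(G)=
\begin{cases}
n,&n\text{ odd},\\
n-1,&n\text{ even}.
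\end{cases}
\]
The maximum is attained by a graph with a unique optimal strategy in which all
degrees but one are bounded by an absolute constant.
\end{mainresult}

A \emph{spider} is a tree formed from paths, called legs, by identifying one
end of each. Let \(\sigma_L(n)\) be the maximum of \(\sigma(T)\) over
\(n\)-vertex spiders whose legs have at most \(L\) edges.

\begin{mainresult}[The sharp fraction for spiders with bounded legs;
Theorems~\ref{thm:spider} and~\ref{thm:spider-upper}]
There is an absolute constant \(C\) such that, for every fixed \(L\geq21\),
\[
\frac23-\frac{C\log L}{L}
\leq\liminf_{n\to\infty}\frac{\sigma_L(n)}n
\leq\limsup_{n\to\infty}\frac{\sigma_L(n)}n
\leq\frac23.
\]
The spiders giving the lower bound have a unique optimal strategy. In
particular, there are \(n\)-vertex trees with \(\sigma(T)\geq(2/3-o(1))n\).
\end{mainresult}

\medskip\noindent\textbf{Supporting fairness theorem.}
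On a connected walk-regular graph, and hence on a connected vertex-transitive
graph, each player wins exactly \(n/2\) vertices in expectation from every pair
of starts. Consequently a graph with \(\sigma(G)=n\geq2\) has at least three
vertex orbits (Corollary~\ref{cor:fair}). Our extremal graphs of odd order have
exactly three.

\subsection*{Proof architecture and scope}

\noindent\textbf{General tools.}
Section~\ref{sec:model} reduces uniqueness to cyclic dominance among three
orbits, exclusion of the other vertices, and a nondegeneracy condition.
Section~\ref{sec:spectral} expresses the payoff in an eigenbasis of the walk.
Section~\ref{sec:hub} computes its limit on graphs with a hub.

\noindent\textbf{Maximal support.}
Section~\ref{sec:full} joins two circulant graphs of different degrees by a
matching and attaches a hub to one of them. The limit formula gives cyclic
dominance, and the spectral formula gives nondegeneracy at every nontrivial
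frequency.

\noindent\textbf{Spiders.}
On legs of length two, the limit formula is too coarse to detect cyclic
dominance. Section~\ref{sec:spider} finds it in a window of order \(1/n\) and
adjusts the remaining legs to enter that window. Section~\ref{sec:upper} proves
the matching upper bound.

No step uses machine computation. We do not determine the extremal support for
small \(n\), for graphs of bounded maximum degree, or for arbitrary trees.

\section{Model, parity obstruction, and a three-orbit criterion}
\label{sec:model}

Let \(G=(V,E)\) be a connected simple graph with \(n\geq2\) vertices and
degrees \(m_v\). Let \(P\) be the transition matrix of simple random walk. The
players' walks are independent and have generator \(\mathcal L=P-I\). Write
\(\tau_z^{(a)}\) for the hitting time of \(z\) by the walk started at \(a\).
For a single walk we write \(\tau_z\), indicate the start by a subscript on
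\(\Pr\) or \(\E\), and let \(\tau_z^+\) be the first visit to \(z\) after the
first jump. Put
\begin{equation}
s_z(a,b)=\E\sgn\bigl(\tau_z^{(b)}-\tau_z^{(a)}\bigr),
\qquad
B(a,b)=\sum_{z\in V}s_z(a,b).
\end{equation}
With ties split equally, the player at \(a\) wins \((n+B(a,b))/2\) vertices in
expectation. Thus the skew-symmetric matrix \(B\) is twice the centered payoff
of~\cite{si}.

We extend \(B\) and \(s_z\) bilinearly to measures. A set of vertices used as
an argument stands for the uniform distribution on that set. A probability
measure \(\mu\) is \emph{optimal} if \(B(v,\mu)\leq0\) for every \(v\). Optimal
strategies exist by the minimax theorem. Since \(B(\mu,\mu)=0\), each of them
satisfies
\begin{equation}\label{eq:slack}
B(v,\mu)=0\qquad(v\in\supp\mu).
\end{equation}

Each jump of the pair of walks is equally likely to be made by either walk.
Hence, for \(a,b\neq z\),
\begin{equation}\label{eq:harmonic}
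2s_z(a,b)=\sum_{a'}P(a,a')s_z(a',b)+\sum_{b'}P(b,b')s_z(a,b').
\end{equation}
Moreover \(s_z(z,b)=1=-s_z(b,z)\) for \(b\neq z\), and \(s_z(a,a)=0\) for all
\(a\).

The next lemma is Kaplansky's obstruction~\cite{kaplansky}.

\begin{lemma}[Parity]\label{lem:parity}
If \(\sigma(G)=n\), then \(\ker B\) is one-dimensional and is spanned by the
unique optimal strategy. In particular, \(n\) is odd.
\end{lemma}

\begin{proof}
By \eqref{eq:slack}, every optimal \(\mu\) lies in \(\ker B\). A kernel of
dimension at least two would contain some \(\xi\neq0\) of total mass zero. For
the largest \(t\) with \(\mu+t\xi\geq0\), the measure \(\mu+t\xi\) would be
optimal and would omit a vertex. Finally, a skew-symmetric matrix has even
rank.
\end{proof}

\begin{lemma}[Three-orbit criterion]\label{lem:criterion}
Let \(\{h\}\), \(X\), and \(Y\) be distinct orbits of a group of automorphisms
of \(G\), with union \(V_0\). Assume:
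\begin{enumerate}
\item[\textup{(i)}] \(B(h,X)\), \(B(X,Y)\), and \(B(Y,h)\) are positive.
\end{enumerate}
Let \(\mu\) be the probability measure on \(V_0\) that is uniform on each orbit
and has
\begin{equation}\label{eq:mu}
\mu(h):\mu(X):\mu(Y)=B(X,Y):B(Y,h):B(h,X).
\end{equation}
Assume further:
\begin{enumerate}
\item[\textup{(ii)}] \(B(v,\mu)<0\) for every \(v\notin V_0\);
\item[\textup{(iii)}] \(B\) is nondegenerate on the space \(\mathcal Z\) of
signed measures on \(X\cup Y\) that give total mass zero to each of \(X\) and
\(Y\).
\end{enumerate}
Then \(\mathcal O(G)=\{\mu\}\), and so \(\sigma(G)=1+|X|+|Y|\).
\end{lemma}

\begin{proof}
The payoffs between the three orbits form a nonzero skew-symmetric
\(3\times3\) matrix, whose kernel is spanned by the vector in \eqref{eq:mu}.
The function \(B(\cdot,\mu)\) is constant on orbits, so it vanishes on \(V_0\).
By (ii), \(\mu\) is optimal.

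Let \(\nu\) be optimal. Then \(B(\nu,\mu)\geq0\), so (ii) gives
\(\supp\nu\subseteq V_0\) and \(B(\mu,\nu)=0\). Since \(\mu\) is positive on
\(V_0\), it follows that \(B(v,\nu)=0\) for every \(v\in V_0\). Write
\(\nu=\bar\nu+\xi\), where \(\bar\nu\) is uniform on orbits and
\(\xi\in\mathcal Z\). For every \(\xi'\in\mathcal Z\) we have
\(B(\xi',\bar\nu)=0\), and hence \(B(\xi',\xi)=0\). By (iii), \(\xi=0\). The
orbit masses of \(\nu\) lie in the kernel of the \(3\times3\) matrix, so
\(\nu=\mu\).
\end{proof}

\section{A spectral payoff formula and walk-regular graphs}
\label{sec:spectral}

The operator \(-\mathcal L\) is self-adjoint on \(\ell^2(V,m)\), with spectrum
in \([0,2]\). For a function \(f\), let \(mf\) be the measure
\(v\mapsto m_vf(v)\). Define
\begin{equation}
\rho_z(\omega)=\E_z e^{-\ii\omega\tau_z^+},
\qquad
W_z(\omega)=m_z(1+\omega^2)\,|1-\rho_z(\omega)|^2.
\end{equation}

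\begin{proposition}[Spectral payoff formula]\label{prop:spectral}
Let \(f,g\) be real or complex eigenfunctions of \(-\mathcal L\), with
eigenvalues \(\lambda,\lambda'\). If \(\lambda=\lambda'\), then
\(B(mf,mg)=0\). Otherwise,
\begin{equation}\label{eq:spectral}
B(mf,mg)=\frac{2(\lambda-\lambda')}{\pi}\int_0^\infty
\frac{\sum_z m_zf(z)g(z)W_z(\omega)}
     {(\lambda^2+\omega^2)(\lambda'^2+\omega^2)}\,d\omega.
\end{equation}
\end{proposition}

\begin{proof}
By bilinearity we may take \(f,g\) real. Let \(p_t=e^{t\mathcal L}\). For
\(\operatorname{Re}u>0\), decomposing at successive visits to \(z\) gives
\[
\int_0^\infty e^{-ut}p_t(a,z)\,dt
=\frac{\E_ae^{-u\tau_z}}{(1+u)(1-\E_ze^{-u\tau_z^+})}.
\]
Reversibility gives \(\sum_am_af(a)p_t(a,z)=m_zf(z)e^{-\lambda t}\). Combining
these identities and letting \(u\to\ii\omega\), where \(\omega>0\), yields
\begin{equation}\label{eq:transform}
\sum_am_af(a)\,\E_ae^{-\ii\omega\tau_z}
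=\frac{m_zf(z)(1+\ii\omega)(1-\rho_z(\omega))}{\lambda+\ii\omega}.
\end{equation}

We now argue as in the inversion formula of Gil-Pelaez~\cite{gilpelaez}. The
integrals \(\frac2\pi\int_{1/R}^R\sin(\omega t)\,d\omega/\omega\) are uniformly
bounded and tend to \(\sgn t\). Independence therefore gives
\[
s_z(a,b)=\lim_{R\to\infty}\frac2\pi\int_{1/R}^R
\operatorname{Im}\Bigl[\E_ae^{-\ii\omega\tau_z}\;
\overline{\E_be^{-\ii\omega\tau_z}}\Bigr]\frac{d\omega}{\omega}.
\]
Multiply by \(m_af(a)m_bg(b)\), sum over \(a,b,z\), and use
\eqref{eq:transform} together with
\[
\operatorname{Im}\frac1{(\lambda+\ii\omega)(\lambda'-\ii\omega)}
=\frac{\omega(\lambda-\lambda')}{(\lambda^2+\omega^2)(\lambda'^2+\omega^2)}.
\]
For \(\lambda=\lambda'\) the integrand vanishes. Otherwise we obtain
\eqref{eq:spectral}. That integral converges absolutely, because one eigenvalue
is positive and \(W_z(\omega)/\omega^2\) is bounded.
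\end{proof}

A graph is \emph{walk-regular} if, for each \(j\), the number of closed walks
of length \(j\) from a vertex does not depend on the vertex.

\begin{corollary}[Fairness and the number of orbits]\label{cor:fair}
If \(G\) is walk-regular, then \(B=0\). If \(\sigma(G)=n\geq2\), then the
number of orbits of \(\operatorname{Aut}(G)\) on \(V\) is odd and at least
three.
\end{corollary}

\begin{proof}
A walk-regular graph is regular, and its return probabilities do not depend on
the vertex. The same is then true of the law of \(\tau_z^+\), and hence of
\(W_z\). Eigenfunctions with distinct eigenvalues are orthogonal in
\(\ell^2(V,m)\), so Proposition~\ref{prop:spectral} gives \(B=0\).

Suppose \(\sigma(G)=n\). By Lemma~\ref{lem:parity}, \(\ker B\) is spanned by
an invariant vector. The restriction of \(B\) to the invariant vectors is
therefore skew-symmetric with a one-dimensional kernel, so the number of orbits
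is odd. A single orbit would give \(B=0\) and \(\sigma(G)=1\).
\end{proof}

\section{Regeneration at a hub and the limiting payoff}
\label{sec:hub}

Fix an integer \(K\geq2\). Call \(h\) a \emph{\(K\)-hub} if every other vertex
has degree at most \(K\) and lies within distance \(K\) of \(h\). Define the
escape probabilities and their stationary mean by
\begin{equation}
\es(z)=\Pr\nolimits_z(\tau_h<\tau_z^+)\quad(z\neq h),
\qquad \es(h)=0,
\qquad
c=\frac{\sum_zm_z\es(z)}{\sum_zm_z}.
\end{equation}
Since \(\es-c\) has stationary mean zero, there is a unique \(\varphi\) with
\begin{equation}\label{eq:poisson}
-\mathcal L\varphi=\es-c\quad\text{on }V,
\qquad \varphi(h)=0.
\end{equation}
The expected time spent at \(z\neq h\) before \(\tau_h\) is
\(\Pr_a(\tau_z<\tau_h)/\es(z)\). Dynkin's formula thus gives
\begin{equation}\label{eq:potential}
\varphi(a)=\sum_{z\neq h}\Pr\nolimits_a(\tau_z<\tau_h)-c\,\E_a\tau_h.
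\end{equation}
So \(\varphi(a)\) counts the vertices seen on the way to the hub, less a charge
of \(c\) per unit of time. Vertices that both walks see on the way are
accounted for by
\begin{equation}
\beta(a,b)=\sum_{z\neq h}
\E\Bigl[\sgn\bigl(\tau_z^{(b)}-\tau_z^{(a)}\bigr);\
\tau_z^{(a)}<\tau_h^{(a)},\ \tau_z^{(b)}<\tau_h^{(b)}\Bigr].
\end{equation}

\begin{proposition}[Hub limit]\label{prop:hub}
For fixed \(K\), as \(n\to\infty\), uniformly over \(n\)-vertex graphs with a
\(K\)-hub \(h\) and over all starts,
\begin{equation}\label{eq:hub}
B(a,b)=\varphi(a)-\varphi(b)+s_h(a,b)+\beta(a,b)+o(1).
\end{equation}
Moreover, \(|B(a,b)|\) and \(\sum_b|\beta(a,b)|\) are bounded in terms of
\(K\) alone. In particular,
\begin{equation}\label{eq:against-hub}
B(a,h)=\varphi(a)-1+o(1)\qquad(a\neq h).
\end{equation}
\end{proposition}

\begin{proof}
Let \(\zeta\) be the first time at which both walks are at \(h\)
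simultaneously, and let \(J\) be their total number of jumps by then. From any
state, at most \(2K\) prescribed jumps along shortest paths lead to \((h,h)\),
and each has probability at least \(1/(2K)\). Hence \(J\) has an exponential
tail depending only on \(K\), and \(\E\zeta=\E J/2\) is bounded.

Since \(s_z(h,h)=0\), the vertices still unvisited at time \(\zeta\) contribute
zero in expectation. Therefore \(B(a,b)=\E\Sigma\), where \(\Sigma\) is the sum
of \(\sgn(\tau_z^{(b)}-\tau_z^{(a)})\) over vertices visited by at least one
walk by time \(\zeta\). As \(|\Sigma|\leq J+2\), the entries of \(B\) are
bounded.

An \emph{excursion} of a walk is a maximal subinterval of \([0,\zeta]\) that it
spends away from \(h\). It is \emph{initial} if it contains time zero. Let
\(N_1\) be the sum, over the excursions of the first walk, of the number of
distinct vertices in each. Define \(N_2\) likewise. Let \(\Sigma_0\) be the
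random sum whose expectation defines \(\beta(a,b)\), and put
\[
\Sigma'=N_1-N_2+\sgn\bigl(\tau_h^{(b)}-\tau_h^{(a)}\bigr)+\Sigma_0.
\]
Then \(|\Sigma'|\leq3(J+2)\). Also \(\Sigma=\Sigma'\) unless a noninitial
excursion shares a vertex with another excursion of either walk.

Suppose such an overlap occurs and \(J\leq R\). The later of the two excursions
begins with a jump from \(h\). This jump lands within distance \(R\), measured
in \(G-h\), of one of at most \(R+2\) previously occupied vertices. Thus
\[
\Pr(\Sigma\neq\Sigma')\leq\Pr(J>R)+\frac{R(R+2)K^{R+1}}{m_h}.
\]
We have \(m_h\geq(n-1)/K^K\). Letting \(n\to\infty\) and then \(R\to\infty\)
shows that \(\Pr(\Sigma\neq\Sigma')\to0\) uniformly. By Cauchy--Schwarz,
\(\E|\Sigma-\Sigma'|\to0\) uniformly.

To find \(\E N_1\), we count the range through escape probabilities, in the
manner of Dvoretzky and Erd\H{o}s~\cite{de}. For an excursion starting at
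\(v\), the number of distinct vertices and the time integral of \(\es\) have
the same mean, namely \(\sum_{z\neq h}\Pr_v(\tau_z<\tau_h)\). Whether a
departure from \(h\) precedes \(\zeta\) is known when it occurs, and the walk
is then back at \(h\) by time \(\zeta\). Writing \(S_t\) for the first walk,
the strong Markov property of the pair and Dynkin's formula give
\[
\E N_1=\E\int_0^\zeta\es(S_t)\,dt=\varphi(a)+c\,\E\zeta.
\]
Similarly \(\E N_2=\varphi(b)+c\,\E\zeta\). This proves \eqref{eq:hub}.

Finally, let \(\mathcal G(a,z)\) be the expected number of visits to \(z\)
before \(\tau_h\), and let \(t_*=\max_a\E_a\tau_h\), which is bounded in terms
of \(K\). The row sums of \(\mathcal G\) are at most \(t_*\). Since
\(m_b\mathcal G(b,z)=m_z\mathcal G(z,b)\), its column sums are at most
\(Kt_*\). Hence
\(\sum_b|\beta(a,b)|\leq\sum_{b,z}\mathcal G(a,z)\mathcal G(b,z)\leq Kt_*^2\).
\end{proof}

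\section{Sparse graphs with maximal exact support}
\label{sec:full}

For integers \(d\geq1\) and \(N\geq7^{3d}\), let \(\Gamma_{d,N}\) have vertices
\[
h,\qquad X=\{x_i:i\in\mathbb Z_N\},\qquad Y=\{y_i:i\in\mathbb Z_N\},
\]
and, for each \(i\in\mathbb Z_N\), the edges
\begin{equation}
hx_i,\qquad x_iy_i,\qquad
x_ix_{i+7^j}\ \ (0\leq j<3d),\qquad
y_iy_{i+7^j}\ \ (0\leq j<2d).
\end{equation}
Let \(\Gamma_{d,N}^+\) be obtained by attaching one leaf \(w\) to \(h\). In
both graphs the vertices of \(X\) and \(Y\) have respective degrees
\[
p=6d+2,\qquad q=4d+1,
\]
and \(h\) is a \(p\)-hub. The rotations of \(\mathbb Z_N\) have \(\{h\}\),
\(X\), and \(Y\) as orbits. We write \(x\) and \(y\) for arbitrary vertices of
the two layers.

\begin{theorem}[Maximal exact support]\label{thm:full}
For every sufficiently large fixed \(d\) and all sufficiently large \(N\), each
of \(\Gamma_{d,N}\) and \(\Gamma_{d,N}^+\) has a unique optimal strategy, whose
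support is \(\{h\}\cup X\cup Y\). Consequently, for all sufficiently large
\(n\), the maximum of \(\sigma(G)\) over connected \(n\)-vertex graphs is the
largest odd integer not exceeding \(n\).
\end{theorem}

The second assertion follows from the first and Lemma~\ref{lem:parity}, since
the graphs have \(2N+1\) and \(2N+2\) vertices. We prove the first by checking
Lemma~\ref{lem:criterion} for both graphs at once. In this section the
constants in \(O(\cdot)\) are absolute, and \(o(1)\) refers to \(N\to\infty\)
with \(d\) fixed.

\subsection{Return probabilities}

Until it hits \(h\), the layer occupied by a walk is a Markov chain with rates
\begin{equation}\label{eq:layers}
X\to h:\ \frac1p,\qquad X\to Y:\ \frac1p,\qquad Y\to X:\ \frac1q.
\end{equation}
Thus \(t(v)=\E_v\tau_h\) equals \(p+q\) on \(X\) and \(p+2q\) on \(Y\). Let
\(Q\) be the restriction of \(P\) to \(X\cup Y\). Then
\(Qt=t-1\leq(1-\lambda_*)t\), where
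\[
\lambda_*=\frac1{p+2q}.
\]
Since \(Q\) is nonnegative and \(t\) is positive, the spectral radius of \(Q\)
is at most \(1-\lambda_*\).

\begin{lemma}\label{lem:return}
For \(z\in X\cup Y\), the return probability \(r_z=1-\es(z)\) satisfies
\(m_zr_z=1+O(1/d)\).
\end{lemma}

\begin{proof}
Label each step within a layer by its increment \(\pm7^j\), and give all steps
between the layers one further label. There are fewer than \(p\) labels. A sum
of at most six increments has absolute value less than \(N\). If it vanishes
modulo \(N\), it therefore vanishes in \(\mathbb Z\). Each power of seven then
has net coefficient zero, because the lowest nonzero coefficient would have to
be divisible by seven.

The steps of a closed walk of length at most six can thus be matched in pairs
with inverse labels. Each step has probability at most \(1/q\). Hence
\[
Q^j(z,z)=0\quad(j=1,3,5),\qquad
Q^4(z,z)\leq\frac{3p^2}{q^4},\qquad
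Q^6(z,z)\leq\frac{15p^3}{q^6}.
\]
Since \(Q\) is self-adjoint, the spectral theorem gives
\(\sum_{j\geq6}Q^j(z,z)\leq Q^6(z,z)/\lambda_*=O(d^{-2})\). Also
\[
Q^2(x,x)=\frac1p\Bigl(\frac{p-2}p+\frac1q\Bigr),
\qquad
Q^2(y,y)=\frac1q\Bigl(\frac{q-1}q+\frac1p\Bigr).
\]
Therefore \(r_z/(1-r_z)=\sum_{j\geq1}Q^j(z,z)=1/m_z+O(d^{-2})\).
\end{proof}

\subsection{Cyclic dominance and exclusion of the extra leaf}

The leaf \(w\), if present, changes \(c\) by \(O(1/N)\). Lemma~\ref{lem:return}
and \(N\geq7^{3d}\) give
\begin{equation}
1-c=\frac{1+pr_x+qr_y}{p+q+1}+O(1/N)=\frac{3+O(1/d)}{10d}.
\end{equation}
The potential \(\varphi\) is constant on each layer. Evaluating
\eqref{eq:poisson} at \(w\), at \(h\), and at \(y\) gives, in turn,
\begin{equation}
\begin{gathered}
\varphi(w)=1-c,\qquad \varphi(x)=c+O(1/N),\\
\varphi(y)-\varphi(x)=q(1-c)-qr_y=\frac15+O(1/d).
\end{gathered}
\end{equation}

Consider the race to \(h\) from \(x\) and \(y\). At the first transition in
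\eqref{eq:layers}, either the first walk reaches \(h\), or both walks come to
occupy the same layer and the race becomes fair. Hence
\[
s_h(x,y)=\frac{1/p}{2/p+1/q}=\frac27+O(1/d).
\]
By Proposition~\ref{prop:hub}, the average of \(\beta(a,\cdot)\) over a layer
is \(o(1)\), and so
\begin{equation}\label{eq:cycle}
\begin{aligned}
B(h,X)&=\frac{3+O(1/d)}{10d}+o(1),\\
B(X,Y)&=\frac27-\frac15+O(1/d)+o(1),\\
B(Y,h)&=\frac15+O(1/d)+o(1).
\end{aligned}
\end{equation}
All three are positive when \(d\), and then \(N\), is large. This is condition
(i).

Since \(2/7-1/5=3/35\), the strategy \eqref{eq:mu} has
\(\mu(h)=3/10+O(1/d)+o(1)\). For the extra leaf, \(B(w,h)=-c+o(1)\). Using
\(s_h\leq1\) and \(\varphi(y)>\varphi(x)\), both \(B(w,X)\) and \(B(w,Y)\) are
at most \(2(1-c)+o(1)\). Therefore
\[
B(w,\mu)\leq-\frac3{10}+O(1/d)+o(1)<0,
\]
which is condition (ii).

\subsection{Nondegeneracy at every nontrivial frequency}

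For a nontrivial character \(\chi\) of \(\mathbb Z_N\), let \(E_\chi\) consist
of the functions
\[
f(x_i)=u\chi(i),\qquad f(y_i)=v\chi(i)\qquad(u,v\in\mathbb C)
\]
that vanish outside \(X\cup Y\). Multiplication by \(m\) preserves \(E_\chi\),
and the direct sum of these spaces is the complexification of \(\mathcal Z\).
By rotation invariance, distinct spaces \(E_\chi\) are orthogonal for the form
\((f,g)\mapsto B(m\bar f,mg)\). It suffices to show that this form is
nondegenerate on each of them.

Because \(\sum_i\chi(i)=0\), the operator \(P\) preserves \(E_\chi\) and agrees
there with \(Q\). In the coordinates \((u,v)\), it has real diagonal entries
and off-diagonal entries \(1/p\) and \(1/q\). Thus \(-\mathcal L\) has two
distinct eigenvalues \(\lambda_1,\lambda_2\in[\lambda_*,2]\) on \(E_\chi\). Its
eigenfunctions \(f_1,f_2\) may be chosen with real coordinates \((1,v_1)\) and
\((1,v_2)\), and orthogonality gives \(p+qv_1v_2=0\).

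By Proposition~\ref{prop:spectral}, the form has zero diagonal in this basis,
and its off-diagonal entries are
\begin{equation}\label{eq:block}
\pm\frac{2Np(\lambda_1-\lambda_2)}{\pi}
\int_0^\infty
\frac{W_x(\omega)-W_y(\omega)}
     {(\lambda_1^2+\omega^2)(\lambda_2^2+\omega^2)}\,d\omega.
\end{equation}
We show that the integral is positive, uniformly in \(\chi\).

Let \(z\in X\cup Y\). By symmetry, the walk from \(h\) is at \(z\) after its
\(j\)th jump with probability at most \(1/N\). The time of that jump is
independent of the route, and its characteristic function has modulus
\((1+\omega^2)^{-j/2}\). Splitting a return to \(z\) according to whether it
passes through \(h\) gives, for \(\omega\geq N^{-1/4}\),
\[
|\rho_z(\omega)|\leq r_z+\bigl|\E_he^{-\ii\omega\tau_z}\bigr|
\leq r_z+\frac1{N(\sqrt{1+\omega^2}-1)}
\leq r_z+\frac3{\sqrt N}.
\]
For large \(d\) this is at most \(1/20\). In the same range of \(\omega\),
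therefore,
\[
W_x(\omega)-W_y(\omega)
\geq(1+\omega^2)\Bigl[\Bigl(\frac{19}{20}\Bigr)^2p
-\Bigl(\frac{21}{20}\Bigr)^2q\Bigr]
\geq d(1+\omega^2).
\]
For \(\omega<N^{-1/4}\), use \(W_x\geq0\) and \(W_y\leq8q\). The integral in
\eqref{eq:block} is consequently at least
\[
d\int_1^\infty\frac{1+\omega^2}{(4+\omega^2)^2}\,d\omega
-\frac{8q}{\lambda_*^4N^{1/4}}.
\]
This bound does not depend on \(\chi\) and is positive for large \(N\).
Condition (iii) follows, and Theorem~\ref{thm:full} is proved. \qed

\section{Spiders: cyclic dominance and linear exact support}
\label{sec:spider}

Let \(H_j=1+\frac12+\dots+\frac1j\), with \(H_0=0\). For an integer
\(\ell\geq20\), put
\begin{equation}
\alpha=\frac1{\ell(\ell+1)},\qquad \kappa=\ell-2H_\ell+\frac\alpha2>0.
\end{equation}

\begin{theorem}[Linear exact support on spiders]\label{thm:spider}
Fix \(\ell\geq20\). For all sufficiently large \(n\), some \(n\)-vertex spider
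with leg lengths in \(\{2,\ell-1,\ell,\ell+1\}\) has a unique optimal strategy,
whose support has size
\[
\frac{2\kappa}{2\kappa+\ell}\,n+O_\ell(1).
\]
The support consists of the center and all vertices on legs of length two.
\end{theorem}

The coefficient is \(2/3-O(\log\ell/\ell)\), so taking \(\ell=L-1\) gives the
lower bound in the introduction. In the rest of this section, implicit
constants may depend on \(\ell\).

\subsection{The limiting potential}

Consider a spider with center \(h\) and \(k_j\) legs of length \(j\). By
gambler's ruin, a vertex \(z\) at depth \(i\) has \(m_z\es(z)=1/i\). Hence
\begin{equation}\label{eq:spider-c}
c=\frac{\sum_jk_jH_j}{2(n-1)}.
\end{equation}
From depth \(i\) on a leg of length \(j\), the mean time to reach \(h\) is
\(i(2j-i)\). On the way, depth \(i'>i\) is visited with probability \(i/i'\).
By \eqref{eq:potential}, the potential at this vertex is
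\begin{equation}\label{eq:spider-phi}
\varphi_j(i)=i+i(H_j-H_i)-ci(2j-i).
\end{equation}

Write the legs of length two as \(h,x_i,y_i\), for \(1\leq i\leq k=k_2\), and
put \(X=\{x_i\}\) and \(Y=\{y_i\}\). These sets are orbits of the group that
permutes those legs. We have \(\varphi(x_i)=3/2-3c\) and
\(\varphi(y_i)=2-4c\), and \eqref{eq:harmonic} gives \(s_h(x_i,y_j)=1/4\).
For bounded leg lengths and \(k\to\infty\), Proposition~\ref{prop:hub} yields
\begin{equation}\label{eq:spider-limit}
\begin{gathered}
B(h,X)=3c-\tfrac12+o(1),\\
B(X,Y)=c-\tfrac14+o(1),\qquad
B(Y,h)=1-4c+o(1).
\end{gathered}
\end{equation}
The last two limits cannot both be positive. Cyclic dominance therefore
requires \(c\to1/4\) and an estimate finer than \eqref{eq:spider-limit}.

\subsection{An exact window of cyclic dominance}

\begin{lemma}\label{lem:window}
If \(k\geq8\) and \(0<B(Y,h)<1/(4k)\), then \(B(X,Y)>0\).
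\end{lemma}

\begin{proof}
By \eqref{eq:harmonic}, the expression
\[
2s_z(x_i,y_j)-\tfrac12s_z(h,y_j)-\tfrac12s_z(y_i,y_j)-s_z(x_i,x_j)
\]
vanishes unless \(z\in\{x_i,y_j\}\). Symmetry gives
\(B(x_i,x_j)=B(y_i,y_j)=0\), so its sum over \(z\) is
\[
D_{ij}=2B(x_i,y_j)+\tfrac12B(Y,h).
\]
Evaluating the two exceptional targets gives
\begin{align}
D_{11}&=\tfrac12+\tfrac12s_{x_1}(y_1,h),\\
D_{12}&=s_{y_2}(x_2,x_1)-\tfrac12s_{x_1}(y_1,y_2)-\tfrac12s_{x_1}(h,y_2).
\label{eq:D12}
\end{align}

The walk from \(y_1\) reaches \(x_1\) at an exponential time of mean one. The
walk from \(h\) is at \(x_1\) after any given number of jumps with probability
at most \(1/k\). Thus
\begin{equation}\label{eq:D11-bound}
D_{11}=1-\E_he^{-\tau_{x_1}}\geq1-\frac1k\sum_{j\geq1}2^{-j}=1-\frac1k.
\end{equation}

For the first term of \eqref{eq:D12}, condition on the direction of the first
jump from \(x_2\). If it goes to \(h\), the hitting time of \(y_2\) is
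stochastically no larger than that of the opponent, who must also pass through
\(h\). The conditional mean of the sign is then nonnegative. If it goes to
\(y_2\), the conditional mean is \(1-2\E_{x_1}e^{-\tau_{y_2}}\). The walk from
\(x_1\) needs at least three jumps to reach \(y_2\), and is there after any
given number of jumps with probability at most \(1/(k-1)\). Therefore
\[
s_{y_2}(x_2,x_1)\geq\frac12-\frac1{k-1}\sum_{j\geq3}2^{-j}
=\frac12-\frac1{4(k-1)}.
\]

For the last term, note that \(s_z(h,y_2)\geq0\) whenever
\(z\notin\{x_2,y_2\}\), again because the opponent must pass through \(h\). The
targets \(h,x_2,y_2\) together contribute at least \(-1\). Hence
\[
0>B(h,y_2)\geq-1+(k-1)s_{x_1}(h,y_2).
\]
Substituting these two estimates and \(s_{x_1}(y_1,y_2)\leq1\) into
\eqref{eq:D12} gives \(D_{12}\geq-3/(4(k-1))\). With \eqref{eq:D11-bound},
\[
2B(X,Y)+\tfrac12B(Y,h)=\frac{D_{11}+(k-1)D_{12}}k
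\geq\frac1{4k}-\frac1{k^2}\geq\frac1{8k}.
\]
Since \(\frac12B(Y,h)<1/(8k)\), the lemma follows.
\end{proof}

\subsection{Smooth dependence on the leg counts}

To enter this window, we must control how the error in
\eqref{eq:spider-limit} changes when a few legs are altered. Let \(\Theta\) be
the simplex of probability vectors indexed by \(\{2,\ell-1,\ell,\ell+1\}\). For
a spider with these leg lengths, put \(\eta=1/m_h\) and \(\theta_j=k_j\eta\).

\begin{lemma}\label{lem:smooth}
There are \(\eta_0>0\) and a Lipschitz function \(F\) on
\([0,\eta_0]\times\Theta\) such that every such spider with \(k_2\geq2\) and
\(\eta\leq\eta_0\) satisfies
\[
B(Y,h)=1-4c+\eta F(\eta,\theta).
\]
\end{lemma}

\begin{proof}
Fix a target \(z\) at depth \(i\) on a leg of length \(j\), and mark its leg.
Record the position of a walk as \(h\), as a depth on the marked leg, or as a
length and a depth for an unmarked leg. This record is a Markov chain on a
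state space independent of \(n\). From \(h\), it enters the marked leg with
probability \(\eta\), and an unmarked leg of length \(j'\) with probability
\(\theta_{j'}-\eta\mathbf 1_{\{j'=j\}}\). No other transition depends on
\((\eta,\theta)\).

Consider \eqref{eq:harmonic} on pairs of records. As boundary, take the pairs
with a coordinate at \(z\), together with \((h,h)\), where the value is zero.
This is a linear system of fixed size whose coefficients are affine in
\((\eta,\theta)\). It is nonsingular even at \(\eta=0\), for every
\(\theta\in\Theta\), since moving both walks toward \(h\) reaches the boundary
from any state. By compactness and Cramer's rule, its solution is smooth on a
neighborhood of \([0,\eta_0]\times\Theta\), for some \(\eta_0>0\) common to the
finitely many pairs \((j,i)\).

Let \(R_{j,i}(\eta,\theta)\) be the solution when the first walk starts at the
tip of an unmarked leg of length two and the second starts at \(h\). At
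\(\eta=0\) neither can enter the marked leg, so \(R_{j,i}(0,\theta)=0\). Hence
\[
\frac{R_{j,i}(\eta,\theta)}\eta
=\int_0^1(\partial_\eta R_{j,i})(t\eta,\theta)\,dt
\]
is smooth on \([0,\eta_0]\times\Theta\). The targets \(h\) and \(y_1\) cancel
in \(B(y_1,h)\), so
\[
B(Y,h)=s_{x_1}(y_1,h)
+\sum_j\bigl(\theta_j-\eta\mathbf 1_{\{j=2\}}\bigr)
\sum_{i=1}^j\frac{R_{j,i}(\eta,\theta)}\eta.
\]
The first term is another entry of the solution for \((j,i)=(2,1)\). The right
side is therefore a smooth function \(\Phi(\eta,\theta)\).

By \eqref{eq:spider-c}, \(c=\sum_j\theta_jH_j/(2\sum_jj\theta_j)\) depends only
on \(\theta\). Every \(\theta\in\Theta\) is a limit of the proportions of
spiders with \(k_2\to\infty\), so \eqref{eq:spider-limit} gives
\(\Phi(0,\theta)=1-4c\). Take
\(F(\eta,\theta)=\int_0^1(\partial_\eta\Phi)(t\eta,\theta)\,dt\).
\end{proof}

\subsection{Adjustment of the long legs}

\begin{proof}[Proof of Theorem~\ref{thm:spider}]
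Let \(M=\lfloor n/(2\kappa+\ell)\rfloor\), and write
\(n-1-\ell M=2k+r\) with \(r\in\{0,1\}\). Then \(k=\kappa M+O(1)\). For
\(0\leq t\leq t_1=\lfloor(M-1)/2\rfloor\), let \(T_t\) be the spider with
\[
k_2=k,\qquad k_{\ell-1}=t,\qquad k_\ell=M-2t-r,\qquad k_{\ell+1}=t+r.
\]
Each \(T_t\) has \(n\) vertices and \(k+M\) legs. Since
\(2H_\ell-H_{\ell-1}-H_{\ell+1}=\alpha\), equation \eqref{eq:spider-c} gives
\[
(n-1)(1-4c)=\sum_jk_j(j-2H_j)=\alpha\Bigl(2t-\frac M2\Bigr)+C_n,
\]
where \(C_n=O(1)\) does not depend on \(t\).

Let \(b_t\) be the value of \(B(Y,h)\) on \(T_t\). The parameter
\(\eta=1/(k+M)=O(1/n)\) is the same for all \(t\), and \(\theta\) changes by
\(O(1/n)\) when \(t\) increases by one. For large \(n\),
Lemma~\ref{lem:smooth} therefore gives
\[
b_0<0<b_{t_1},
\qquad
b_{t+1}-b_t=\frac{2\alpha}{n-1}+O(n^{-2})<\frac1{2(n-1)}\leq\frac1{4k}.
\]
Choose the least \(t\) with \(b_t>0\). On this spider,
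\(0<B(Y,h)<1/(4k)\), and consequently \(c\to1/4\). We verify
Lemma~\ref{lem:criterion}.

Lemma~\ref{lem:window} gives \(B(X,Y)>0\), and \eqref{eq:spider-limit} gives
\(B(h,X)\to1/4\). This proves (i). Both \(B(X,Y)\) and \(B(Y,h)\) tend to zero,
so the strategy \eqref{eq:mu} has \(\mu(Y)\to1\).

Let \(v\) lie at depth \(i\geq1\) on a leg of length \(j\geq19\). For large
\(n\) we have \(c\geq1/5\), and \eqref{eq:spider-phi} gives
\[
\varphi(v)\leq i(H_j-cj)\leq H_{19}-\frac{19}5<-\frac15.
\]
Here \(H_{19}<3.6\), and \(H_j-j/5\) decreases for \(j\geq19\). The entries of
\(B\) are bounded, \(\beta(v,y_1)=0\), and \(\varphi(y_1)\to1\). Thus
\[
B(v,\mu)=B(v,Y)+o(1)\leq\varphi(v)-\varphi(y_1)+1+o(1)\leq-\frac15+o(1),
\]
which proves (ii).

Finally, put \(\gamma=B(x_1,y_1)-B(x_1,y_2)\). Identifying
\(\xi\in\mathcal Z\) with a pair \((\xi_X,\xi_Y)\) of zero-sum vectors in
\(\mathbb R^k\), symmetry gives
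\[
B(\xi,\xi')=\gamma\,(\xi_X\cdot\xi'_Y-\xi_Y\cdot\xi'_X).
\]
Walks from \(x_1\) and \(y_1\) both visit \(x_1\) before \(h\), and both visit
\(y_1\) before \(h\) with probability \(1/2\). Hence
\(\beta(x_1,y_1)=1-1/2\), whereas \(\beta(x_1,y_2)=0\). By \eqref{eq:hub},
\(\gamma\to1/2\), which proves (iii). The unique optimal strategy therefore has
support of size \(2k+1\), as required.
\end{proof}

\section{Sharpness of two thirds for spiders with bounded legs}
\label{sec:upper}

\begin{theorem}[Matching upper bound]\label{thm:spider-upper}
For every fixed \(L\), we have \(\sigma_L(n)\leq(2/3+o(1))n\) as
\(n\to\infty\).
\end{theorem}

\begin{proof}
Suppose that a sequence of spiders with legs of length at most \(L\) has
\(n\to\infty\) and \(\sigma\geq(2/3+\varepsilon)n\). On each, choose an optimal
strategy \(\mu\) invariant under permutations of legs of equal length; one
exists by averaging. Pass to a subsequence along which the following hold:
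\(c\) converges to a limit \(c_*\); each \(k_j\) is bounded or tends to
infinity; and the set \(I_j\subseteq\{1,\dots,j\}\) of depths used by \(\mu\)
on legs of length \(j\) is constant. By \eqref{eq:spider-c},
\(c_*\geq1/(2L)>0\).

\textbf{The constraint \(c_*\leq1/4\).}
For \(1\leq i\leq j\), we have \(H_j-H_i\leq(j-i)/2\). If \(c\geq1/4\), then
\eqref{eq:spider-phi} gives
\[
\varphi_j(i)\leq i-\frac{i^2}4-\Bigl(c-\frac14\Bigr)
\leq1-\Bigl(c-\frac14\Bigr).
\]
If \(c_*>1/4\), it follows from \eqref{eq:against-hub} that the center
eventually beats every other vertex. Then \(\sigma=1\), a contradiction. Hence
\(c_*\leq1/4\).

\textbf{Payoff increments along a leg.}
Fix \(j\) with \(k_j\to\infty\), and let \(v_0=h,v_1,\dots,v_j\) be a leg of
length \(j\). This leg, without \(h\), has \(\mu\)-mass at most \(1/k_j\), and
\(\beta(v_i,\cdot)\) vanishes off it. Thus \(\beta(v_i,\mu)\to0\). Along a
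further subsequence, define
\[
\Delta_i=\lim\bigl[s_h(v_{i-1},\mu)-s_h(v_i,\mu)\bigr]
\qquad(1\leq i\leq j).
\]
Deleting the first holding time of a walk can only improve its result in the
race to \(h\). Therefore \(s_h(v_i,\mu)\leq\sum_vP(v_i,v)s_h(v,\mu)\) for
\(i\geq1\), which gives
\begin{equation}\label{eq:convex}
\Delta_1\geq\Delta_2\geq\dots\geq\Delta_j\geq0.
\end{equation}
By \eqref{eq:hub} and \eqref{eq:spider-phi}, the increment
\(B(v_i,\mu)-B(v_{i-1},\mu)\) tends to
\begin{equation}
g_i=H_j-H_{i-1}-c_*(2j-2i+1)-\Delta_i.
\end{equation}
Every vertex in the support maximizes \(B(\cdot,\mu)\), by \eqref{eq:slack}.
Thus \(i\in I_j\) implies \(g_i\geq0\), and also \(g_{i+1}\leq0\) if \(i<j\).
In the latter case \eqref{eq:convex} gives
\(0\leq g_i-g_{i+1}\leq1/i-2c_*\). Hence
\begin{equation}\label{eq:depth}
i\leq\frac1{2c_*}\qquad(i\in I_j,\ i<j).
\end{equation}

\textbf{The bound for one leg.}
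We claim that
\begin{equation}\label{eq:leg}
3c_*|I_j|\leq H_j.
\end{equation}
If \(|I_j|\leq2\), the left side is at most \(\frac34\min(j,2)\leq H_j\). If
\(j\geq5\), then \eqref{eq:depth} gives
\[
3c_*|I_j|\leq\frac32+3c_*\leq\frac94<\frac{137}{60}=H_5\leq H_j.
\]

Suppose \(j=4\) and \(|I_4|\geq3\). If \(3\in I_4\), then \(c_*\leq1/6\) by
\eqref{eq:depth}, and the left side of \eqref{eq:leg} is at most \(2\).
Otherwise \(I_4=\{1,2,4\}\). Then \(g_2\geq0\) gives \(c_*\leq13/60\), and the
left side is at most \(39/20\). Both bounds are below \(H_4=25/12\).

The remaining case is \(j=3\) and \(I_3=\{1,2,3\}\). Here \(g_2=g_3=0\), so
\begin{equation}\label{eq:three}
\Delta_2=\frac56-3c_*,\qquad\Delta_3=\frac13-c_*.
\end{equation}
Let \(F_i\) be the distribution function of \(\tau_h\) from \(v_i\). The
backward equations give
\[
F_2-F_3=F_3',\qquad F_1-F_2=2F_2'+F_3'.
\]
With \(u=1+s\), the Laplace transforms at \(s\) of the densities \(F_2'\) and
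\(F_3'\) are \(1/(4u^2-3)\) and \(1/(4u^3-3u)\). Inverting them,
\[
2F_2'(t)=\frac{e^{-t}}{\sqrt3}\sinh\frac{\sqrt3\,t}2
\geq\frac{e^{-t}}3\Bigl(\cosh\frac{\sqrt3\,t}2-1\Bigr)=F_3'(t).
\]
Thus \(F_1-F_2\geq2(F_2-F_3)\) pointwise. For \(i\geq1\) we have
\(s_h(v_i,\mu)=2\E_\mu F_i(\tau_h)-1\), and so \(\Delta_2\geq2\Delta_3\). By
\eqref{eq:three}, \(c_*\leq1/6\). The left side of \eqref{eq:leg} is then at
most \(3/2<H_3\), which proves the claim.

\textbf{Summation over the legs.}
The center and the lengths with bounded \(k_j\) account for \(O(1)\) vertices.
By \eqref{eq:leg} and \eqref{eq:spider-c},
\[
|\supp\mu|\leq O(1)+\frac1{3c_*}\sum_jk_jH_j
=O(1)+\frac{2c(n-1)}{3c_*}
=\Bigl(\frac23+o(1)\Bigr)n.
\]
This contradicts the choice of the sequence.
\end{proof}

\end{document}
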